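\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{The Price of Autoregression: Sharp FLOP Bounds for\\ Exact Inference in Wide, Dense Long Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flash Inference evaluates a long convolution one token at a time, at a logarithmic overhead relative to a pass in which all tokens are known. We show that this overhead is necessary when the filter mixes channels, and we find its leading constant. Consider a filter with $L$ taps, each a $D\times D$ matrix, and let $L\to\infty$ with $D/\log L\to\infty$. We count exact real arithmetic operations and allow free preprocessing of the filter. For almost every filter, the optimal cost is $(2+o(1))D^2L$ when all tokens are known and $(\frac32+o(1))D^2L\ln L$ when they arrive one at a time. On these mixers, Flash Inference with the best tile routine can therefore be improved by a factor of $4/(3\ln2)\approx1.92$ and no more. The lower bound is unconditional. It also yields a scalar mixer with an $O(L\log L)$ forward pass whose exact inference needs $\Omega(L\log^2L)$ operations, so the logarithmic loss in the general Flash Inference framework cannot be removed. For depthwise filters, it shows that exact inference needs $\Theta(L\log L)$ nonscalar multiplications per channel.
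\end{abstract}

\section{Introduction}

A sequence model sees its whole input during training, but during generation it must produce each output before the next input exists. Oncescu, Purandare, Idreos and Kakade~\cite{flash} bridge the two settings with Flash Inference. They cover the input--output pairs by square tiles of $\log_2L$ different sizes and give each tile to a fast static routine. For long convolution sequence models (LCSMs), this turns an $O(L\log L)$ forward pass into $O(L\log^2L)$ inference. Their main theorem extends the reduction to all contribution-based, query-independent mixers.

Must one pay for every tile size? For a scalar convolution, much of the FFT work can be shared between sizes~\cite{vdh07,vdh14}, which suggests that the overhead might be an artifact of the tiling. We answer the question for \emph{dense} long convolutions, whose taps are $D\times D$ matrices. These are the ordinary multichannel convolutions, used with sequence-long filters in CKConv~\cite{ckconv}, and they fit the framework of~\cite{flash}.

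\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Method & FLOPs\\
\midrule
Best static algorithm (all tokens known) & $2D^2L$\\
Flash Inference with the best tile routine & $2D^2L\log_2L$\\
Best inference algorithm using only linear operations & $2D^2L\ln L$\\
Best inference algorithm & $\frac32D^2L\ln L$\\
\bottomrule
\end{tabular}
\caption{Exact evaluation of a generic dense filter with free preprocessing, as $L\to\infty$ and $D/\log L\to\infty$. Each entry is both an upper and a lower bound, up to a factor of $1+o(1)$.}
\label{tab}
\end{table}

Our contributions are:
\begin{itemize}
\item A lower bound that holds for all $D$ and $L$. Exact inference with a generic dense filter needs $\frac12D^2(L\ln L-O(L))$ multiplications and $D^2(L\ln L-O(L))$ additions. The algorithm may be nonlinear and tailored to the filter, and it need not use tiles.
\item An algorithm that meets both counts at once when $L\to\infty$ and $D/\log L\to\infty$. It uses thin tiles, and it makes each multiplication serve a short lag and a long lag together. Its lower-order terms are very large, so it settles the constant but is not a practical method.
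\item A proof that the general framework is tight. Some scalar linear mixer has an $O(L\log L)$ forward pass and equally fast tiles, but needs $\Omega(L\log^2L)$ FLOPs for exact inference.
\item A separation for generic depthwise filters, the shape used in Hyena~\cite{hyena}. Exact inference needs $\Theta(L\log L)$ nonscalar multiplications per channel, while $2L-1$ suffice statically. We do not determine the total FLOP count for depthwise filters.
\end{itemize}

\section{Setting and Related Work}

\subsection{Notations and Definitions}

A filter is a sequence of taps $\rho_0,\dots,\rho_{L-1}\in\R^{D\times D}$. It maps tokens $y_1,\dots,y_L\in\R^D$ to
\[
z_t=\sum_{i=1}^t\rho_{t-i}\,y_i .
\]
Tokens and taps outside these ranges are zero. A dense filter is \emph{generic} if its $D^2L$ entries are algebraically independent over $\Q$. All filters outside a set of measure zero are generic. A filter is \emph{depthwise} if its taps are diagonal, and it is then called generic if its $DL$ diagonal entries are algebraically independent.

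A \emph{program} for a fixed filter is a straight-line program with operations $+,-,\times,\div$, each costing one FLOP. Its operands are token coordinates, earlier results and arbitrary real constants. The constants may depend on the filter in any way, so preprocessing is free in both the static and the autoregressive setting. Subtractions count as additions, and divisions count as multiplications. The program must compute $z$ exactly as a function of $y$.

A \emph{decoder} is a program divided into consecutive steps $1,\dots,L$, such that $y_t$ is not used before step $t$ and $z_t$ is available by the end of step $t$. Our lower bounds also cover the worst case of algorithms that branch on comparisons, since such an algorithm follows one path on some open set of inputs.

A program is \emph{linear} if it only multiplies and divides by constants. A multiplication or division is \emph{nonscalar} unless it is by an algebraic constant, such as an FFT twiddle factor. We write
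\[
\Lambda_L=\sum_{n=1}^L\frac{L-n+1}{n}=L\ln L+O(L).
\]
Constants hidden in $O_K(\cdot)$ may depend on a parameter $K$. The \emph{wide regime} is the limit $L\to\infty$, $D/\log L\to\infty$.

\subsection{Previous Work on Efficient Inference}

Power-of-two tilings go back to Fischer and Stockmeyer~\cite{fs} for integers, Gardner~\cite{gardner} for audio filters and van der Hoeven~\cite{vdh97} for power series. Flash Inference~\cite{flash} and FutureFill~\cite{futurefill} brought them to sequence models. For dense filters in the wide regime they give $O(D^2L\log L)$ FLOPs. For $D=1$, van der Hoeven~\cite{vdh07,vdh14} obtained $L\log L\cdot e^{O(\sqrt{\log\log L})}$.

Our algorithm draws on three classical ideas about matrix products. Brockett and Dobkin~\cite{bd} showed that applying a matrix to a few vectors takes asymptotically no more nonscalar multiplications than applying it to one. Winograd~\cite{win68} obtained two terms of an inner product from one multiplication. Pan's aggregation~\cite{pan} separates two products that were computed together. Winograd's identity normally spends one addition for each multiplication it saves. We avoid that cost by pairing different time scales.

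\subsection{Previous Work on Lower Bounds}

Paterson, Fischer and Meyer~\cite{pfm} proved an $\Omega(L\log L)$ bound for online multiplication on Turing machines. Clifford and Jalsenius~\cite{cj} proved one for online convolution in the cell-probe model. These arguments track information about the tokens. With $D$ channels they give order $DL\log L$, which in the wide regime is less than the size of the filter. Space lower bounds are studied in~\cite{ay}.

We track information about the filter. Bounding multiplications and additions by transcendence degree is due to Motzkin~\cite{motzkin} and Belaga~\cite{belaga}; see also~\cite[Chapter~5]{bcs}. Applied to disjoint time intervals, that method gives only order $D^2L$. We add up the contributions of all interval lengths by using submodularity. This step is a form of the sliding-window entropy inequality of Jiang, Marukala and Liu~\cite{jml}. The harmonic sum also governs video broadcasting, where Juhn and Tseng~\cite{jt} introduced the schedule that our tiling imitates and Engebretsen and Sudan~\cite{es} proved a matching bandwidth bound. We know of no earlier use of these ideas to bound the arithmetic cost of online convolution.

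\section{Fast Dense Inference}
\label{sec:upper}

\subsection{Building Blocks}

The three lemmas below are proved in Appendix~\ref{app}. The first is a version of the Brockett--Dobkin theorem.

\begin{lemma}
\label{lem:batch}
Let $k$ be a power of $2$ and let $\delta>0$. There are integers $b$ and $R\le(1+\delta)b^2$ with the following property. If $b$ divides $D$, applying a fixed $D\times D$ matrix to $k$ vectors reduces to $R$ products of a precomputed $(D/b)\times(D/b)$ matrix with a vector. The reduction uses $O_{k,\delta}(D)$ linear operations before and after these products.
\end{lemma}

Fix a power of two $K\ge2$, and take $b,R$ from Lemma~\ref{lem:batch} with $k=4K^2$ and $\delta=1/K$. Pad $D$ to a multiple of $bK$, which changes it by a factor of $1+o(1)$ in the wide regime. Set
\begin{equation}
\label{eq:c}
m=\frac{D}{bK},\qquad c=K(K+1)R,\qquad\text{so that}\qquad cm^2\le(1+1/K)^2D^2 .
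\end{equation}
A \emph{job} is the product of a precomputed $m\times m$ matrix with a vector. Done directly, it takes $m^2$ multiplications and at most $m^2$ additions. A \emph{bundle} is a set of $K$ jobs with the same vector.

\begin{lemma}
\label{lem:tile}
Let $u$ be a multiple of $K$. The full convolution of $u$ consecutive taps with at most $2Ku$ consecutive tokens reduces to $cu$ jobs, which form $cu/K$ bundles. The matrices of the jobs depend only on the taps. The reduction uses $O_K(Du\log u)$ linear operations before and after the jobs.
\end{lemma}

Thus a tile costs about one multiplication and one addition per filter entry that it uses, even when it has many more tokens than taps. The last lemma runs two unrelated jobs together.

\begin{lemma}
\label{lem:pair}
Two jobs $Wx$ and $W'x'$ can be done in two stages. The first stage depends only on $W$ and $x'$, and takes $m^2$ additions. The second takes $m^2$ multiplications and $2m^2$ additions. Each count holds up to an additive $O(m^{3/2})$.
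\end{lemma}

Used once, this saves nothing. But a matrix that belongs to a short lag is applied many times while a vector that belongs to a long lag is still waiting to be processed. The first stage can then be shared by many pairs.

\subsection{The Proposed Algorithm}

\paragraph{Tiles.}
Lags below $K^2$ are handled directly. The others are split into \emph{levels} $(a,u)$, where $K\le a<2K$ and $u$ is a power of $2$ with $K\le u\le L$. Level $(a,u)$ owns the lags in $[au,(a+1)u)$. These intervals are disjoint and cover $[K^2,L)$.

The level has \emph{period} $g=(a-1)u$ and a \emph{phase} $\phi\in\{0,u,\dots,(a-2)u\}$. Its \emph{cut times} are the integers $t\ge0$ with $t\equiv\phi\pmod g$. The tile cut at time $t$ is the convolution of the level's taps with $y_{t-g+1},\dots,y_t$. The first output that it affects has index
\[
(t-g+1)+au=t+u+1 .
\]
Its $cu$ jobs can therefore be done at any point from the arrival of $y_t$ to the end of step $t+u$. All tiles of a level use the same list of $cu$ matrices.

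\paragraph{Scheduling.}
Let $E$ be the power of $2$ in $[\sqrt L,2\sqrt L)$, and divide time into \emph{epochs} $(eE,(e+1)E]$ for $e\ge0$. We complete the last epoch with zero tokens, which increases the number of steps by a factor of $1+o(1)$.

A level is \emph{fast} if $u<E$ and \emph{slow} otherwise. A fast level has phase $0$ and does its jobs at the cut time. For a slow level, the interval $(t,t+u]$ after a cut time consists of $u/E$ epochs. We call the level \emph{active} in those epochs and assign $cE/K$ of the tile's bundles to each one. The slow phases are chosen in the proof below.

\paragraph{Pairing.}
Within an epoch, take each matrix on the list of each fast level and group the jobs that use it into \emph{runs} of $K$ jobs. Fewer than $K$ jobs per matrix are left over. Match as many runs as possible with distinct slow bundles assigned to that epoch, and pair off the jobs of each matched run and bundle. The resulting $K$ pairs share the fast matrix $W$ and the slow vector $x'$, so they share the first stage of Lemma~\ref{lem:pair}. None of these choices depends on the tokens.

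\begin{algorithm}[ht]
\caption{Harmonic inference for dense filters}
\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $z$ to zero
\FOR{each step $t$}
\STATE Add $\sum_{\ell<K^2}\rho_\ell\,y_{t-\ell}$ to $z_t$ and output $z_t$
\STATE Form the job vectors of every tile cut at time $t$
\STATE Do the fast jobs among these, each together with its slow partner if it has one
\STATE If $t$ ends an epoch, do the unpaired slow jobs assigned to that epoch
\STATE Assemble the fast tiles cut at $t$ and the slow tiles with deadline $t$, and add them to $z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
In the wide regime, every filter has a decoder with at most $(\frac12+o(1))D^2L\ln L$ multiplications and at most $(1+o(1))D^2L\ln L$ additions. It also has a linear decoder with at most $(1+o(1))D^2L\ln L$ of each.
\end{theorem}

\begin{proof}
Each pair of a token and a lag in $[K^2,L)$ belongs to exactly one tile. A slow vector is formed before any epoch to which its jobs are assigned. Each tile is added to $z$ before the first output that it affects. Hence Algorithm~\ref{alg} is a correct decoder.

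Keep $K$ fixed for now. The direct lags cost $O_K(D^2L)$. By Lemma~\ref{lem:tile}, the work outside the jobs costs $O_K(DL\log L)$ per level and $O_K(DL\log^2L)$ in total. Both terms are $o(D^2L\log L)$.

To count the jobs, put
\[
\mu=\frac{\log_2L}{2}\sum_{a=K}^{2K-1}\frac1{a-1}=\Big(\frac12+O(1/K)\Big)\ln L .
\]
There are $\frac12\log_2L+O_K(1)$ fast values of $u$, and the same holds for slow values. In one epoch, a fast level has $E/g+O(1)$ cut times, and so $cE/(a-1)+O(cu)$ jobs. The sum of $u$ over all fast levels is $O_K(E)$. The epoch therefore has $cE(\mu+O_K(1))$ fast jobs, and all but $O_K(E)$ of them lie in runs.

The epoch has $cEX$ slow jobs, all in bundles, where $X$ is the number of active slow levels. So at most $cE(|X-\mu|+O_K(1))$ of its jobs are unpaired.

Choose the slow phases independently and uniformly. A slow level $(a,u)$ is then active in a given epoch with probability $1/(a-1)$. Thus $X$ is a sum of independent indicators with mean $\mu+O_K(1)$. Its variance is at most its mean, so $\mathbb E|X-\mu|=O_K(\sqrt{\log L})$. Summing over epochs, some choice of phases leaves only $O_K(L\sqrt{\log L})$ jobs unpaired. Fix that choice. The unpaired jobs then cost $o(D^2L\log L)$.

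Each pair contains a fast job, so there are at most $(1+o(1))c\mu L$ pairs. With the first stage shared by $K$ pairs, each pair costs $(1+o(1))m^2$ multiplications and $(2+1/K+o(1))m^2$ additions. By~\eqref{eq:c}, the totals are at most
\[
\big(\tfrac12+O(1/K)+o(1)\big)D^2L\ln L\qquad\text{and}\qquad\big(1+O(1/K)+o(1)\big)D^2L\ln L .
\]
If all $(2+o(1))c\mu L$ jobs are done directly instead, the decoder is linear and the second bound holds for both kinds of operation. Since $K$ can be arbitrarily large, the theorem follows.
\end{proof}

\section{The Limits of the Flash Inference Framework}

\subsection{Counting Across Time Scales}

The work done in any $n$ consecutive steps must determine $\rho_{n-1}$, because this tap carries the first token of the interval to its last output. This suggests that $\rho_{n-1}$ is paid for about $L/n$ times. A decoder may encode many taps together, however, so one operation can be relevant to all of them. The next lemma shows that the charges still add up.

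Let $h$ be a monotone submodular set function with $h(\emptyset)=0$, and write $h(A\mid B)=h(A\cup B)-h(B)$. We use two examples: the transcendence degree over $\Q$ of a collection of reals, and Shannon entropy. For objects $S_1,\dots,S_L$ and an interval $I$, write $S_I=\{S_t:t\in I\cap[1,L]\}$.

\begin{lemma}
\label{lem:harmonic}
Suppose that $h(\rho_{n-1}\mid S_I)=0$ for every $n\ge1$ and every interval $I\subseteq[1,L]$ of length $n$. Let $p_\ell=h(\rho_\ell\mid\rho_0,\dots,\rho_{\ell-1})$. Then
\[
\sum_{t=1}^Lh(S_t)\ \ge\ \sum_{n=1}^L\frac{L-n+1}{n}\,p_{n-1}.
\]
\end{lemma}

\begin{proof}
Put $h_\ell(I)=h(S_I\mid\rho_0,\dots,\rho_{\ell-1})$ and $G_\ell(n)=\sum_{t\in\mathbb Z}h_\ell([t,t+n))$. Only finitely many terms of this sum are nonzero. For $n\ge1$, submodularity gives
\[
h_\ell([t,t+n))+h_\ell([t+1,t+n+1))\ \ge\ h_\ell([t,t+n+1))+h_\ell([t+1,t+n)).
\]
Summing over $t$ shows that $G_\ell$ is concave. Since $G_\ell(0)=0$, the ratio $G_\ell(n)/n$ is nonincreasing in $n$.

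For the $L-n+1$ intervals of length $n$ inside $[1,L]$, the hypothesis and the chain rule give $h_{n-1}(I)=p_{n-1}+h_n(I)$. For all other intervals, $h_{n-1}(I)\ge h_n(I)$. Therefore
\[
\frac{G_{n-1}(n)}{n}\ \ge\ \frac{L-n+1}{n}\,p_{n-1}+\frac{G_n(n)}{n}\ \ge\ \frac{L-n+1}{n}\,p_{n-1}+\frac{G_n(n+1)}{n+1}.
\]
Sum over $n=1,\dots,L$, and use $G_0(1)=\sum_th(S_t)$ and $G_L\ge0$.
\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{thm:lower}
Take any $D$, any $L$ and any filter. Let $p_\ell$ be the transcendence degree of the entries of $\rho_\ell$ over the field generated by the entries of the earlier taps, and let $\Pi=\sum_{n=1}^L\frac{L-n+1}{n}p_{n-1}$. Every decoder uses
\begin{enumerate}
\item[(i)] at least $\Pi/2$ nonscalar multiplications, and at least $\Pi$ if it is linear;
\item[(ii)] at least $\Pi-DL$ additions.
\end{enumerate}
For a generic dense filter $\Pi=D^2\Lambda_L$, and for a generic depthwise filter $\Pi=D\Lambda_L$.
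\end{theorem}

\begin{proof}
Every value in the decoder is a rational function of the tokens with real coefficients. Choose $y^*\in\Q^{L\times D}$ at which every value that is not identically zero, including each token coordinate, is defined and nonzero. Such a point exists because a nonzero real polynomial cannot vanish at all rational points. All values and derivatives below are evaluated at $y^*$.

For an interval $I=[s,s+n)\subseteq[1,L]$, let $\nabla$ denote the gradient with respect to its first token $y_s$. Constants and results computed before step $s$ have zero gradient, and token coordinates have rational gradients. The gradients of the coordinates of $z_{s+n-1}$ are the rows of $\rho_{n-1}$.

We give two choices of finite sets $S_t\subset\R$, neither depending on $I$, for which the entries of $\rho_{n-1}$ are algebraic over $\Q(S_I)$. For each choice, Lemma~\ref{lem:harmonic} with transcendence degree gives $\sum_t|S_t|\ge\Pi$.

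(i) For each nonscalar multiplication or division in step $t$, put into $S_t$ its partial derivatives with respect to those operands that are not constants. This is at most two numbers per operation, and at most one in a linear decoder. The remaining operations have algebraic partial derivatives with respect to such operands. By the chain rule and induction along the program, every result computed during $I$ has a gradient that is algebraic over $\Q(S_I)$. This proves (i).

(ii) Here we use logarithmic gradients. Put $\partial f=\nabla f/f$, with $\partial f=0$ if $f$ is identically zero. Again, $\partial$ vanishes on constants and on results from before step $s$, and it is rational on token coordinates. For a result $f$ that is not identically zero,
\[
\partial f=
\begin{cases}
\partial v+\partial w&\text{if }f=vw,\\
\partial v-\partial w&\text{if }f=v/w,\\
r\,\partial v+(1-r)\,\partial w&\text{if }f=v\pm w,\text{ where }r=v/f .
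\end{cases}
\]
Let $S_t$ contain the number $r$ of each such addition in step $t$, together with the $D$ coordinates of $z_t$. By induction, $\partial f$ has entries in $\Q(S_I)$ for every result $f$ computed during $I$. When $f$ is a coordinate of $z_{s+n-1}$, the same is then true of $\nabla f=f\,\partial f$. Hence the number of additions plus $DL$ is at least $\Pi$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the last two rows of Table~\ref{tab}.

\begin{corollary}
\label{cor:main}
For generic dense filters in the wide regime, the optimal decoder uses $(\frac32+o(1))D^2L\ln L$ FLOPs. The optimal linear decoder uses $(2+o(1))D^2L\ln L$ FLOPs.
\end{corollary}

\subsection{Consequences for Flash Inference}

For $L$ a power of $2$, Flash Inference~\cite[Theorem~2]{flash} handles lag $0$ directly and makes $L/(2U)$ calls on $U\times U$ tiles for each $U=1,2,4,\dots,L/2$. Each such tile involves the taps $\rho_1,\dots,\rho_{2U-1}$. The calls are black boxes, meaning that each one is a separate program on the tokens of its tile. We price them with a single-scale count of the classical kind, proved in Appendix~\ref{app}.

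\begin{lemma}
\label{lem:static}
If a linear map has $n$ outputs and its matrix entries have transcendence degree $p$, then every program for it uses at least $2p-n$ FLOPs.
\end{lemma}

\begin{proposition}
\label{prop:flash}
For generic dense filters in the wide regime, the optimal static program uses $(2+o(1))D^2L$ FLOPs. Flash Inference with optimal tile programs uses $(2+o(1))D^2L\log_2L$ FLOPs.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:static} gives at least $2D^2L-DL$ FLOPs for the static map and at least $2(2U-1)D^2-UD$ for a tile. Summed over all tiles, the latter is $(2D^2-D/2)L\log_2L-O(D^2L)$.

For the upper bounds, apply Lemma~\ref{lem:tile} and do the jobs directly. For the static map, take $u$ to be $L$ rounded up to a multiple of $K$. For a tile with $2U\ge K$, take $u=2U$. The smaller tiles and lag $0$ cost $O_K(D^2L)$ in total. Now use~\eqref{eq:c} and let $K$ grow.
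\end{proof}

On these mixers, autoregression therefore multiplies the optimal cost by $(\frac34+o(1))\ln L$, and Flash Inference exceeds the optimum by a factor of $4/(3\ln2)+o(1)$. Of that factor, $1/\ln2$ is recovered by the thin tiles and $4/3$ by pairing.

The framework of~\cite{flash} asks that each output be an associative aggregate of contributions, and that the contribution of position $i$ not depend on later tokens. Every causal linear map has both properties. The next result shows that fast tiles and a fast forward pass cannot guarantee more than the bound obtained there for LCSMs.

\begin{corollary}
\label{cor:scalar}
For every large power of two $N$, there is a causal linear mixer on $N$ scalar tokens with the following properties.
\begin{enumerate}
\item[(i)] The contribution of any $N_1$ consecutive inputs to any $N_2$ consecutive outputs has a program with $O((N_1+N_2)\log N)$ FLOPs. In particular, the forward pass costs $O(N\log N)$ and Flash Inference costs $O(N\log^2N)$.
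\item[(ii)] Every decoder uses $\Omega(N\log^2N)$ FLOPs.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $D$ be the power of $2$ in $[\log_2N,2\log_2N)$, let $L=N/(2D)$, and take a generic dense filter. Split the positions into $L$ groups of $2D$. The first $D$ positions of group $t$ supply $y_t$ and output zero. The last $D$ positions ignore their inputs and output $z_t$. This mixer is causal. A decoder for it is also a decoder for the filter, so it costs $\Omega(D^2L\log L)=\Omega(N\log^2N)$ by Theorem~\ref{thm:lower}.

For (i), if $N_1+N_2\le D$, the direct product costs $O(N_1N_2)$, which is within the bound. Otherwise, extend both ranges to whole groups and set the added inputs to zero. The result is a block Toeplitz product with $n=O((N_1+N_2)/D)$ blocks per side. By FFT, with the transform of the filter precomputed, it costs $O(nD^2+nD\log n)=O((N_1+N_2)\log N)$.
\end{proof}

For depthwise filters, the number of products between transformed taps and transformed tokens in Flash Inference is also of optimal order.

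\begin{corollary}
\label{cor:depthwise}
For a generic depthwise filter with any $D\ge1$, every decoder uses at least $\frac12D\Lambda_L$ nonscalar multiplications, and every linear decoder uses at least $D\Lambda_L$. When $L$ is a power of $2$, the square tiling gives a linear decoder with at most $D(L\log_2L+1)$ of them. A static program needs at most $D(2L-1)$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}(i). By Vandermonde interpolation, every $U\times U$ Toeplitz matrix is a linear combination of the $2U-1$ rational rank-one matrices $(\alpha^{j-i})_{j,i}$ with $\alpha=1,\dots,2U-1$. So one channel needs at most $L+\sum_U\frac{L}{2U}(2U-1)=L\log_2L+1$ nonscalar multiplications. The static bound is polynomial multiplication by evaluation at $2L-1$ rational points.
\end{proof}

\section{Exactness and Precision}

Theorem~\ref{thm:lower} needs exactness. With constants of unbounded size, the logarithmic overhead can be avoided at any positive error.

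\begin{proposition}
Every filter's convolution is a limit of linear maps that have decoders with $2D^2L+O(DL\log^2L)$ FLOPs.
\end{proposition}

\begin{proof}
Let $Z$ be the $L\times L$ delay matrix and let $\Delta=\operatorname{diag}(1,\dots,L)$. From $\Delta Z-Z\Delta=Z$ we get $Z+\varepsilon\Delta=e^{-Z/\varepsilon}(\varepsilon\Delta)e^{Z/\varepsilon}$. Writing $\rho(x)=\sum_\ell\rho_\ell x^\ell$, this gives
\[
\sum_\ell(Z+\varepsilon\Delta)^\ell\otimes\rho_\ell=(e^{-Z/\varepsilon}\otimes I_D)\ \operatorname{diag}\big(\rho(\varepsilon),\dots,\rho(L\varepsilon)\big)\ (e^{Z/\varepsilon}\otimes I_D).
\]
The left side tends to the convolution as $\varepsilon\to0$. The right side applies one $D\times D$ matrix per step, between two causal depthwise convolutions. Those cost $O(DL\log^2L)$ by~\cite{flash}.
\end{proof}

This construction uses constants as large as $\varepsilon^{1-L}/(L-1)!$. When data movement is counted in bits, the harmonic bound holds for approximate outputs too.

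Consider a deterministic procedure, the same for all filters, whose memory is initialized by an arbitrary function of the filter. At each step it receives a token, reads and writes bits at addresses fixed in advance, and produces an output. It keeps no other state between steps.

\begin{proposition}
Suppose such a procedure computes every output coordinate with error below $1/2$, for all dense filters with entries in $\{0,\dots,2^w-1\}$ and all tokens in $\{0,1\}^D$. Then it reads at least $wD^2\Lambda_L$ bits.
\end{proposition}

\begin{proof}
Draw the filter uniformly, and let $S_t$ be the bits read at step $t$ when all tokens are zero. Fix an interval $I$ of length $n$. Then $S_I$ gives the contents, at the start of $I$, of every address that is read during $I$ before being overwritten. So from $S_I$ one can simulate the steps in $I$ on any input that is zero before $I$. Placing each unit vector at the first position of $I$ and rounding the last output recovers $\rho_{n-1}$. Apply Lemma~\ref{lem:harmonic} with Shannon entropy, for which $p_\ell=wD^2$.
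\end{proof}

\section{Conclusion and Further Work}

For generic dense filters with $D/\log L\to\infty$, exact inference costs $(\frac32+o(1))D^2L\ln L$ FLOPs. The logarithmic overhead of Flash Inference is therefore necessary for these mixers, and its constant is within a factor of two of the best possible.

Two questions about constants remain. For linear decoders of a generic scalar filter, Corollary~\ref{cor:depthwise} places the number of nonscalar multiplications between about $L\ln L$ and $L\log_2L$. Our algorithm does not close that gap, because Lemma~\ref{lem:batch} needs many channels. Also, the extension of Flash Inference to data-dependent filters doubles its cost, and our argument does not decide how much of that factor is necessary.

\appendix
\section{Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
It suffices to find $R\le(1+\delta)b^2$ rank-one matrices $f_\nu g_\nu^\top$ of size $kb\times kb$ whose span contains $I_k\otimes M$ for every $b\times b$ matrix $M$. Indeed, viewing a $D\times D$ matrix $W$ as a $b\times b$ array of blocks, we can then write
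\[
I_k\otimes W=\sum_{\nu=1}^R(f_\nu g_\nu^\top)\otimes W_\nu,
\]
where each $W_\nu$ is a linear combination of the blocks of $W$. To apply term $\nu$, combine the $kb$ input subvectors with coefficients $g_\nu$, multiply by $W_\nu$, and distribute the result with coefficients $f_\nu$.

First let $k=2$. The rank-one matrices
\[
M_0=e_1e_2^\top,\qquad M_1=e_1e_1^\top,\qquad M_2=e_2e_2^\top,\qquad M_3=(e_1+e_2)(e_1+e_2)^\top
\]
form a basis of $\R^{2\times2}$, and
\begin{equation}
\label{eq:rankone}
\begin{pmatrix}e_1\\e_2\end{pmatrix}\begin{pmatrix}e_2^\top&-e_1^\top\end{pmatrix}
=I_2\otimes M_0+\begin{pmatrix}0&-M_1\\M_2&M_1+M_2-M_3\end{pmatrix}.
\end{equation}
Take a large integer $q$, and set $d=q^2$ and $b=2^d$. The rank-one matrices $M_w=M_{w_1}\otimes\dots\otimes M_{w_d}$, for words $w\in\{0,1,2,3\}^d$, form a basis of $\R^{b\times b}$.

Let $\sigma(w)$ be the sum of the positions of the zeros of $w$, taken modulo $q$. Some value $\sigma_0$ is taken by at most $4^d/q$ words. Call these words \emph{special}. For each special word $w$, include the four matrices $e_ie_j^\top\otimes M_w$ with $i,j\in\{1,2\}$.

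Suppose $w$ has a zero in every residue class of positions modulo $q$. Then it has a zero at some position $r\equiv\sigma(w)-\sigma_0$, and replacing that zero by $1$, $2$ or $3$ gives a special word. Tensor~\eqref{eq:rankone} with the factors of $M_w$ at the other positions. The result is one rank-one matrix that equals $I_2\otimes M_w$ modulo the span of the matrices included for special words. Include it.

At most $q(3/4)^q4^d$ words fail to have a zero in every residue class. For each of these, include $e_1e_1^\top\otimes M_w$ and $e_2e_2^\top\otimes M_w$. The span now contains every $I_2\otimes M_w$, and
\[
R\le b^2\big(1+4/q+2q(3/4)^q\big).
\]
For $k=2^j$, take all $j$-fold Kronecker products of these matrices and reorder the tensor factors. This replaces $b$ by $b^j$ and $R$ by $R^j$. A large enough $q$ gives the required ratio.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
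Split the tokens into $2K^2$ pieces of length $u/K$, padding with zeros. The convolution of one piece with the taps fits in a cyclic convolution of length $n=u+u/K$. A DFT of any length $n$ takes $O(n\log n)$ real linear operations. So transforming the pieces, inverting the transforms and adding the overlapping results costs $O_K(Du\log u)$.

By conjugate symmetry, only the frequencies $0,\dots,\lfloor n/2\rfloor$ are needed. At these frequencies, the real and imaginary parts of the transformed taps amount to $n$ real $D\times D$ matrices, because the imaginary part vanishes at frequency $0$ and, for even $n$, at frequency $n/2$. Each of these matrices is applied to at most $4K^2$ real vectors, namely the real and imaginary parts of the transformed pieces.

Lemma~\ref{lem:batch} reduces this to $nR$ matrix--vector products of size $D/b=Km$. Split each matrix into a $K\times K$ array of $m\times m$ blocks. Each block is a job, and each block column is a bundle. This gives $nRK^2=cu$ jobs, and the remaining work is $O_K(Du)$.
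\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Pad $m$ to a perfect square $n^2$, which changes $m^2$ by $O(m^{3/2})$. Split the matrices into blocks of size $n\times n$ and the vectors into pieces of length $n$. For $1\le i,j\le n$, let $s_{ij}=W_{ij}x_j+W'_{ji}x'_i$. Winograd's identity gives its coordinates as
\[
s_{ij}[p]=\sum_{q=1}^n\big(W_{ij}[p,q]+x'_i[q]\big)\big(W'_{ji}[p,q]+x_j[q]\big)-\sum_{q=1}^nW_{ij}[p,q]\,W'_{ji}[p,q]-\langle x'_i,x_j\rangle .
\]
The first stage computes the $m^2$ left factors, which involve only $W$ and $x'$. The second stage uses $m^2$ additions for the right factors, $m^2$ multiplications, and at most $m^2$ additions to sum the products. The second sum in the formula is a precomputed constant. The inner products and the subtractions cost $O(n^3)$.

The two answers are then separated by
\[
(Wx)_i=\sum_js_{ij}-\Big(\sum_jW'_{ji}\Big)x'_i,\qquad
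(W'x')_j=\sum_is_{ij}-\Big(\sum_iW_{ij}\Big)x_j .
\]
The matrices in parentheses are precomputed, so this costs another $O(n^3)=O(m^{3/2})$ operations.
\end{proof}

\end{document}
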